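# Shuffled Pre-image Sampling for Uniform Priors and Convex Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

The pre-image transformation of Nori, Hur, Rajamani and Samuel lets a probabilistic program run without ever failing an observation. The resulting runs are not distributed according to the posterior, and the discrepancy depends on the order of the sample statements. We ask how much of it a compiler can remove by reordering.

We study programs with $n$ independent uniform variables and convex observations, where the largest normalized importance weight can be $n!$. If every observation mentions at most two variables, one random shuffle brings this weight down to $2^{O(n)}$ with probability at least $1/2$. The expected Kullback–Leibler divergence is then at most $0.704n$, and no constant below $0.422$ is possible. With three variables per observation, some programs have weight $n^{\Omega(n)}$ in every order.

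The proof rests on a new volume inequality. It also gives a deterministic polynomial-time $25^n$-approximation of the volume of any full-dimensional rational polytope with two variables per inequality, however many inequalities there are.

## 1 Introduction

The $\mathtt S^3$ algorithm of Nori et al. [15] splits a program into straight-line paths and pushes observations back to the sample statements. Each variable can then be drawn from its prior, restricted to the values that can still lead to a successful run. We call this the *pre-image sampler*. $\mathtt S^3$ runs it to discover paths, and multiplies the prior masses of the restricted ranges into a quantity $\alpha$. This is the importance weight of the run.

Independent sample statements commute, but their pre-images do not. Consider $n$ uniform variables on $[0,1]$, observed to be sorted. Drawn from left to right, they crowd against 1, and the largest weight is $n!$ times the mean weight. Drawn in random order, they split the interval as quicksort's pivots do, and the ratio is typically only exponential. Is this gain special to sorting?

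For uniform priors and convex observations, we give three answers.

1. If each observation mentions at most two variables, shuffling always reduces the cost to $2^{O(n)}$ (Theorem 1). The bound does not depend on the number of observations, their coefficients, or how unlikely they are.
2. If the *pre-image predicates* are conjunctions of conditions on $d$ variables, a fresh shuffle for each run costs at most $(10d^2)^n$ (Theorem 2). For some such programs, every order costs at least $(d/e)^n$.
3. Bounding the number of variables in the *observations* is not enough. With three, every order may cost $n^{\Omega(n)}$ (Theorem 5).

The second result holds pointwise. Hence the probability of a path can be bracketed without sampling, by maximizing one concave function (Corollary 1).

Section 2 defines the programs and the cost. Section 3 gives the algorithm and its guarantees, and Section 4 gives lower bounds. The main proofs are in the appendices.

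**Related work.** Importance sampling from pre-images appears in Chaganty et al. [7]. Its Gaussian counterpart is Genz's method [10], for which variable reordering is a standard heuristic [17]. Sequential importance sampling has been analyzed for matchings in random order [1] and for linear extensions [4], and it can fail badly for contingency tables [6]. We know of no earlier guarantee for reordering over a general class of convex constraints.

The closest volume result is due to Kahn and Kim [12], whose entropy program approximates the volume of an order polytope within $e^n$. Corollary 1 has a larger constant but covers arbitrary two-variable inequalities. For general polytopes with $m$ facets, Barvinok and Rudelson [3] obtain a factor $2^{O(m-n)}$. Tandon [20] obtains $O(\sqrt{\log n})^n$ in polynomial time, and $2^{O(n)}$ in time $2^{O(\log^2 n)}$ times a polynomial when $m=n^2$. To our knowledge, a factor $2^{O(n)}$ in deterministic polynomial time is new for two-variable systems. Randomized algorithms achieve $1+\varepsilon$ for all convex bodies [8], and we do not compete with them.

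Several of our tools are borrowed. Averaging over a random order follows Radhakrishnan [16], and our probability estimate is a backwards analysis [19]. Lemma 4 is related to the projection–section inequality of Rogers and Shephard [18]. The closure of two-variable constraints under elimination and medians is classical [2, 14]. Appendix D uses an expander closure argument of the kind used in proof complexity [21].

## 2 Probabilistic Programs

We consider straight-line programs

$$x_1\sim\mathtt{Uniform}(l_1,u_1);\ \dots;\ x_n\sim\mathtt{Uniform}(l_n,u_n);\ \mathtt{observe}(\varphi_1);\ \dots;\ \mathtt{observe}(\varphi_m)$$

with constant ranges and $n\ge2$. Branch conditions and the ranges themselves count as observations. We assume that each observation is closed and convex, and that together they define a body $K\subset\mathbb R^n$ with nonempty interior. The posterior $\pi$ is uniform on $K$, and the probability of the path is the volume $|K|$ divided by $\prod_i(u_i-l_i)$. Logarithms are natural, and $H_k=1+\dots+1/k$.

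For $x\in K$, $S\subseteq[n]$ and $i\notin S$, let

$$I_i(x;S)=\{y_i: y\in K,\ y_S=x_S\},\qquad w_i(x;S)=|I_i(x;S)|.$$

This interval is what the pre-image predicate allows for $x_i$ once $x_S$ has been drawn. The width $w_i$ is nonincreasing in $S$. It is concave and upper semicontinuous in $x$.

Given an order $\sigma$ of the variables, let $S_i$ be the set of predecessors of $i$. On the interior of $K$, the pre-image sampler has density $q_\sigma=1/\alpha_\sigma$, where

$$\alpha_\sigma(x)=\prod_{i=1}^n w_i(x;S_i).$$

Up to the constant $\prod_i(u_i-l_i)$, this is the $\alpha$ of [15]. The function $\alpha_\sigma^{1/n}$ is concave, being a geometric mean of concave functions. We define the *cost* of a sampler with density $q$ as $\sup\pi/q$ over the interior of $K$. The cost of $q_\sigma$ is therefore

$$\Lambda_\sigma=\frac{\max_K\alpha_\sigma}{|K|}\ \ge 1.$$

This is the expected number of trials in optimal rejection sampling from $q_\sigma$. It also controls independence Metropolis–Hastings with proposal $q_\sigma$, which converges at rate $1-1/\Lambda_\sigma$ [13].

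The second moment $\mathbb E_\pi[\pi/q_\sigma]$ of the normalized weight lies between $4^{-n}\Lambda_\sigma$ and $\Lambda_\sigma$. For the lower bound, shrink $K$ by one half towards a maximizer of $\alpha_\sigma$ and use concavity.

Every order has $\Lambda_\sigma\le n!$. Indeed, consider the posterior density $f$ of $x_i$ given $x_{S_i}$, rescaled to $[0,1]$. If $k\geq1$ variables follow $i$, Brunn's theorem says that $f^{1/k}$ is concave, so $f\le k+1$. The last variable has $f=1$, and $\pi/q_\sigma$ is the product of these densities.

Write $K_S$ for the projection of $K$ onto the coordinates in $S$. We say that $K$ has *pre-image arity at most $d$* if, for every $S$,

$$K_S=\{y\in\mathbb R^S:\ y_T\in K_T\text{ for all }T\subseteq S\text{ with }|T|\le d\}.$$

We call a program *pairwise* if each observation mentions at most two variables. Comparisons, difference constraints and conditions such as $x^2\le 3y$ are all allowed.

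**Lemma 1** *A pairwise program has pre-image arity at most 2.*

**Proof:** $K$ is defined by the conditions $(x_j,x_k)\in K_{\{j,k\}}$. Those involving $x_i$ confine it to compact intervals, each determined by one other variable. These intervals have a common point exactly when each is nonempty and every two meet. Each of these requirements is a convex condition on at most two variables. So eliminating $x_i$ leaves a pairwise body, and we may continue by induction. ■

## 3 The shuffled sampler

**Algorithm 1** Shuffled pre-image sampling

```
1: draw a uniformly random order σ of the variables
2: S := ∅, α := 1
3: for i in the order σ do
4:     I := the pre-image interval of x_i given x_S
5:     x_i ~ Uniform(I);  α := α × |I|;  S := S ∪ {i}
6: end for
7: return (x, α)
```

For linear observations, line 4 solves two linear programs. Line 1 may be executed once, at compile time, which gives the density $q_\sigma$. It may instead be executed on every run, which gives $\bar q=\mathbb E_\sigma q_\sigma$.

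**Theorem 1** *For every pairwise program of Section 2, $\bar q$ has cost at most $25^n$, and*

$$\mathbb E_\sigma\log\Lambda_\sigma\le 7.3\,n.$$

*In particular, at least half of all orders have $\Lambda_\sigma\le e^{15n}$.*

**Proof:** Apply Lemma 1 and Theorems 2 and 3 below, noting that $C_2=2e^{5/2}<24.4$ and $\log C_2+4.1<7.3$. The last claim is Markov's inequality. ■

### 3.1 A volume inequality

Define the concave function

$$\Phi(x)=\mathbb E_\sigma\log\alpha_\sigma(x),$$

and put $C_d=d\exp(1+H_{2d-2})$, which is less than $10d^2$.

**Theorem 2** *If a convex body $K\subset\mathbb R^n$ has pre-image arity at most $d$, where $d\ge2$, then*

$$|K|\ \le\ \max_{x\in K}e^{\Phi(x)}\ \le\ C_d^{\,n}\,|K|.$$

*Consequently $\bar q$ has cost at most $C_d^{\,n}$.*

**Proof:** See Appendix A. ■

The content is the right-hand inequality, which requires us to exhibit a large volume inside $K$. Moving $x_i$ across its interval may push later variables. Averaging $n$ such moves would lose a factor $n^n$.

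Instead, we give the variables random arrival times, and credit each move for as long as its interval stays unchanged. Moves that are credited at the same time can be combined with a loss of only $d$ per variable. For fixed $d$, a typical interval survives for a constant fraction of the time.

**Corollary 1** *A deterministic polynomial-time algorithm, given rational inequalities with at most two variables each that define a bounded full-dimensional polytope $K\subset\mathbb R^n$, returns $V$ with $|K|\le V\le25^n|K|$.*

**Proof:** See Appendix A. ■

### 3.2 Fixing the order

Theorem 2 chooses the point before the order. For a compile-time shuffle, the worst point may depend on the order. The next theorem bounds the resulting loss.

**Theorem 3** *For every pairwise program,*

$$\mathbb E_\sigma\max_K\log\alpha_\sigma\le\max_K\Phi+4.1\,n.$$

**Proof:** See Appendix B. ■

### 3.3 Typical runs

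If we average over the posterior instead of maximizing, the constant is much smaller.

**Theorem 4** *For every pairwise program,*

$$\mathbb E_\sigma\,\mathrm{KL}(\pi\,\|\,q_\sigma)\ \le\ \Big(\sum_{m\ge1}\frac{2\log m}{(m+1)(m+2)}-\frac12\Big)n\ <\ 0.704\,n.$$

**Proof:** See Appendix C. ■

## 4 Evaluation on Extremal Programs

We evaluate three families analytically. We will use one observation twice. If $\alpha_\sigma(x)\ge a$ for all $\sigma$ at a single point $x\in K$, then every mixture of orders has cost at least $a/|K|$. To see this, approach $x$ along a segment from the interior and use the concavity of $\alpha_\sigma^{1/n}$.

**Sorting.** Let $K=\{0\le x_1\le\dots\le x_n\le1\}$. In source order, $\alpha(0)=1$, so the cost is exactly $n!$. With $m$ variables left, the rescaled conditional density is $m(1-t)^{m-1}$. Summing the divergences of these densities gives $\log n!-n+H_n$.

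In random order, the width after $r$ draws under $\pi$ is the gap between $r$ uniform points that contains one more uniform point. It has law $\mathrm{Beta}(2,r)$, or equals 1 if $r=0$, so its expected logarithm is $1-H_{r+1}$. Hence

$$\mathbb E_\sigma\mathrm{KL}(\pi\|q_\sigma)=\log n!+2n-(n+1)H_n=(1-\gamma)n+O(\log n),$$

where $\gamma$ is Euler's constant. The best constant in Theorem 4 thus lies between $0.422$ and $0.704$. For $n=100$, shuffling reduces the divergence from about 269 to about 40.

**Blocks.** Suppose $d$ divides $n$, and let $K$ be a product of $n/d$ copies of $\{z\in\mathbb R^d: z\ge0,\ \sum z_j\le1\}$. Its pre-image arity is at most $d$, and $\alpha_\sigma(0)=1$ for all $\sigma$. Every order and every mixture therefore costs at least $(d!)^{n/d}\ge(d/e)^n$. So exponential cost is unavoidable even for $d=2$, and the optimal base in Theorem 2 is polynomial in $d$.

**Three variables.** A sum of many variables can be written with three-variable constraints on partial sums. A compiler might exploit such structure by drawing the partial sums first. The following theorem shows that, in general, no choice of order is enough.

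**Theorem 5** *There is $c>0$ such that, for infinitely many $n$, some program with $n$ uniform variables and $O(n)$ linear observations, each on at most three variables, has cost at least $n^{cn}$ under every order and every mixture of orders.*

**Proof:** See Appendix D. ■

| Observations | Every order | Fresh shuffle | Best order, worst program |
|---|---|---|---|
| Two variables | $\le n!$ | $\le25^n$ | $2^{\Theta(n)}$ |
| Pre-image arity $d$ | $\le n!$ | $\le(10d^2)^n$ | $\ge(d/e)^n$ when $d\mid n$ |
| Three variables | $\le n!$ | $n^{\Theta(n)}$ at worst | $n^{\Theta(n)}$ |

Table 1: Cost for uniform priors and convex observations.

## 5 Conclusion

For uniform priors and convex observations, reordering reduces the worst-case cost of pre-image sampling from factorial to exponential when observations have two variables. It cannot do so in general when they have three.

Some assumption on the priors is needed. If each prior density varies by a factor of at most $\rho$ on its range, our cost bounds grow by at most $\rho^n$. For two standard Gaussians with $|x-y-L|\le1$ observed, however, both orders have unbounded cost as $L\to\infty$.

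We have not analyzed the Gaussian random-walk proposals or the harmonic mean estimator of $\mathtt S^3$. We also leave open whether sorting is the extremal program for Theorem 4, and whether the optimal base in Theorem 2 is linear in $d$.

## A Proof of Theorem 2 and Corollary 1

Let $K$ have pre-image arity at most $d$, and fix $x\in K$.

**Lemma 2** *For $i\notin S$, there is $B\subseteq S$ with $|B|\le2d-2$ and $I_i(x;B)=I_i(x;S)$.*

**Proof:** Apply the definition of arity to $K_{S\cup\{i\}}$. The conditions not involving $i$ hold because $x\in K$. So $I_i(x;S)$ is the intersection of the intervals $I_i(x;T)$ over $T\subseteq S$ with $|T|\le d-1$. Take the union of two sets $T$ that attain its two endpoints. ■

**Lemma 3** *For every $S$, the projection $K_S$ contains a box whose $i$th side has length $w_i(x;S\setminus i)/d$.*

**Proof:** Choose any $v_i\in I_i(x;S\setminus i)-x_i$ for each $i\in S$. Then $x_S+v_ie_i\in K_S$. For $T\subseteq S$ with $|T|\le d$, the point $x_T+\frac1d\sum_{i\in T}v_ie_i$ is a convex combination of $x_T$ and the points $x_T+v_ie_i$. It therefore lies in $K_T$. By the arity assumption, $x_S+v/d\in K_S$. ■

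**Lemma 4** *Let $\tau_1,\dots,\tau_n\in(0,1)$ be distinct, and put $S(t)=\{j:\tau_j\le t\}$. Then*

$$|K|\ \ge\ \prod_{i=1}^n\ell_i,\qquad\text{where}\quad\ell_i=\frac1d\int_{\tau_i}^1w_i(x;S(t)\setminus i)\,dt.$$

**Proof:** We may assume that all $\ell_i>0$. Let $c_i(t)$ be the left endpoint of the $i$th side of the box that Lemma 3 gives for $S(t)$. For $u\in[0,1]^n$, let $y(t,u)$ be the point of least Euclidean norm in $K$ that satisfies

$$y_i(t,u)=c_i(t)+\frac{u_i}{d}\,w_i(x;S(t)\setminus i)\qquad\text{for all } i\in S(t).$$

This point exists by Lemma 3. It is piecewise constant in $t$, and it is a Borel function of $u_{S(t)}$ alone.

By convexity, $Y(u)=\int_0^1y(t,u)\,dt$ belongs to $K$. Splitting the integral at $\tau_i$ gives

$$Y_i(u)=\int_0^{\tau_i}y_i(t,u)\,dt+\int_{\tau_i}^1c_i(t)\,dt+\ell_iu_i.$$

The first term depends only on those $u_j$ with $\tau_j<\tau_i$. Thus $Y$ is a triangular map with diagonal entries $\ell_i$.

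Take $u$ uniform on the cube. Given the earlier coordinates of $Y$, the coordinate $Y_i$ is uniform on an interval of length $\ell_i$. So $Y$ takes values in $K$ and has density at most $1/\prod_i\ell_i$. This proves the lemma. ■

We now prove Theorem 2. Let the $\tau_i$ be independent and uniform on $(0,1)$, and let $\sigma$ be the order they induce. Let $\delta_i$ be the length of the set of $t\in[\tau_i,1]$ for which $I_i(x;S(t)\setminus i)=I_i(x;S_i)$. By monotonicity, this set is an interval starting at $\tau_i$. Lemma 4 gives

$$\log\alpha_\sigma(x)\le\log|K|+n\log d+\sum_i\log(1/\delta_i).\tag{1}$$

Put $\beta=2d-2$. Fix $\varepsilon>0$ and $\tau_i\le1-\varepsilon$, and let $t=\tau_i+\varepsilon$. Condition on the set $S(t)\setminus i$, and choose a subset $B$ of it by Lemma 2.

The times of the members of $B$ are conditionally independent and uniform on $(0,t)$. If all of them precede $\tau_i$, then $B\subseteq S_i\subseteq S(t)\setminus i$, and so $\delta_i\ge\varepsilon$. This happens with probability at least $(1-\varepsilon/t)^\beta$. Integrating over $\tau_i$ gives

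$$\Pr(\delta_i<\varepsilon)\le\varepsilon+\int_\varepsilon^1\big(1-(1-\varepsilon/t)^\beta\big)\,dt.$$

Therefore

$$\mathbb E\log\frac1{\delta_i}=\int_0^1\Pr(\delta_i<\varepsilon)\frac{d\varepsilon}\varepsilon\le1+\int_0^1\!\!\int_0^t\frac{1-(1-\varepsilon/t)^\beta}{\varepsilon}\,d\varepsilon\,dt=1+H_\beta.$$

Taking expectations in (1) yields $\Phi(x)\le\log|K|+n\log C_d$.

For the left-hand inequality, note that $\mathbb E_\pi\Phi-\log|K|=\mathbb E_\sigma\mathrm{KL}(\pi\|q_\sigma)\ge0$. Finally, Jensen's inequality gives $\bar q\ge e^{-\Phi}\ge C_d^{-n}\pi$. ■

**Proof of Corollary 1.** When $d=2$ and $S\neq\emptyset$, the proof of Lemma 2 shows that

$$I_i(x;S)=\bigcap_{j\in S}I_i(x;\{j\}).\tag{2}$$

Make two lists of the indices $j\ne i$, breaking ties in a fixed way. The *upper list* sorts them by increasing right endpoint of $I_i(x;\{j\})$. The *lower list* sorts them by decreasing left endpoint. By (2), $I_i(x;S)$ is determined by the first member of $S$ in each list.

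For a rational $x\in K$, linear programming computes these lists. Let $U$ be the set of indices that precede $j$ in the upper list or $k$ in the lower list, and let $s=|\{j,k\}|$. The probability that $j$ and $k$ are the respective first members of $S_i$ is zero if $U$ meets $\{j,k\}$. Otherwise it is $s!\,|U|!/(s+|U|+1)!$. The remaining case, $S_i=\emptyset$, has probability $1/n$.

So $\Phi(x)$ is an explicit rational combination of $O(n^3)$ logarithms of rationals. Hence the nonnegative concave function $G=e^{\Phi/n}$ can be evaluated to any precision in polynomial time. This gives a weak membership oracle for the convex body

$$\{(x,s):x\in K,\ -1\le s\le G(x)\}.$$

Linear programming supplies inner and outer balls of polynomial bit size. Given such balls, weak optimization reduces to weak membership in deterministic polynomial time [11, Section 4.3].

Since $\max G\ge|K|^{1/n}\ge2^{-\mathrm{poly}}$, we can compute $\tilde G$ with $\max G\le\tilde G\le1.02\max G$. Return $V=\tilde G^n$. Theorem 2 and $1.02\,C_2<25$ finish the proof. ■

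## B Proof of Theorem 3

For each order $\sigma$, choose a maximizer $x^\sigma$ of $\alpha_\sigma$, and let $\bar x=\mathbb E_\sigma x^\sigma\in K$.

Fix $i$, and form the upper and lower lists of Appendix A at the point $\bar x$. Let $B_\sigma$ consist of the first member of $S_i$ in each list, with $B_\sigma=\emptyset$ if $S_i=\emptyset$. By (2) and monotonicity,

$$w_i(\bar x;S_i)=w_i(\bar x;B_\sigma),\qquad w_i(x^\sigma;S_i)\le w_i(x^\sigma;B_\sigma).\tag{3}$$

For each possible value $B$ of $B_\sigma$, put

$$p_B=\Pr(B_\sigma=B),\qquad R_B(\sigma)=\frac{w_i(x^\sigma;B)}{w_i(\bar x;B)}.$$

Concavity gives $w_i(\bar x;B)\ge\mathbb E_\sigma w_i(x^\sigma;B)$. The right side is positive by (3), since $\alpha_\sigma(x^\sigma)>0$. So $R_B$ is well defined and $\mathbb E_\sigma R_B\le1$. By Jensen's inequality,

$$\mathbb E\log\big(p_{B_\sigma}R_{B_\sigma}(\sigma)\big)\le\log\sum_Bp_B\,\mathbb E R_B\le0.$$

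Together with (3), this shows that

$$\mathbb E\log w_i(x^\sigma;S_i)\le\mathbb E\log w_i(\bar x;S_i)+\mathrm{Ent}(B_\sigma),\tag{4}$$

where Ent denotes Shannon entropy.

It remains to bound this entropy. In a fixed list, the first member of $S_i$ has rank $r$ exactly when the following holds: among $i$ and the first $r$ entries, entry $r$ comes first in $\sigma$ and $i$ comes second. This has probability $1/(r(r+1))$ for $1\le r<n$. The event $S_i=\emptyset$ has the remaining probability $\sum_{r\ge n}1/(r(r+1))$.

Merging outcomes does not increase entropy, and $B_\sigma$ is determined by two such ranks. Hence

$$\mathrm{Ent}(B_\sigma)\le2\sum_{r\ge1}\frac{\log(r(r+1))}{r(r+1)}<4.1.$$

Summing (4) over $i$ gives $\mathbb E\log\alpha_\sigma(x^\sigma)\le\Phi(\bar x)+4.1n$. ■

## C Proof of Theorem 4

Put $\psi(k)=\log(k+1)-k/(k+1)$, which is increasing for $k\ge0$.

Berwald's inequality [5] states that, for nonnegative concave $h$ on $[0,1]$, the quantity $((p+1)\int h^p)^{1/p}$ is nonincreasing in $p>0$. Suppose $f=h^k$ is a probability density. Differentiating the logarithm of that quantity at $p=k$ gives

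$$\int_0^1f\log f\le\psi(k).\tag{5}$$

For $x\in K$ and $i\notin S$, let

$$F=F_i(x;S)=\{j\notin S\cup\{i\}:\ I_i(x;\{j\})\not\supseteq I_i(x;S)\}.$$

These are the undrawn variables whose values would shrink the interval of $x_i$. The next lemma says that only they contribute to the dimension in Brunn's theorem.

**Lemma 5** *For a pairwise program and almost every $x_S$, the divergence of the posterior law of $x_i$ given $x_S$ from the uniform law on $I_i(x;S)$ is at most $\mathbb E_\pi[\psi(|F|)\mid x_S]$.*

**Proof:** Write $[a,b]=I_i(x;S)$. For $j\ne i$ and $t\in[a,b]$, let $M_j(t)$ be the nonempty compact interval of values of $x_j$ that are compatible with $x_i=t$ in $K_{\{i,j\}}$. Put $M_j=M_j(a)\cap M_j(b)$. Given $x_S$, the intervals $M_j$ are fixed, and $j\in F$ exactly when $x_j\notin M_j$.

Condition further on three things:

- the set $F$;
- all $x_j$ with $j\notin F\cup\{i\}$;
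- for each $j\in F$ with $M_j\ne\emptyset$, the side of $M_j$ on which $x_j$ lies.

The remaining $|F|+1$ coordinates are then uniform on a convex set $Q$. We claim that the closure of its projection onto $x_i$ is all of $[a,b]$.

Take a point $x$ consistent with the conditioning. Define $x'$ by setting $x'_i=b$, and letting $x'_j$ be the point of $M_j(b)$ nearest to $x_j$ for $j\ne i$. Only the coordinates in $F\cup\{i\}$ change.

We check that $x'\in K$, one pair of coordinates at a time. Pairs containing $i$ are feasible by construction. For $j,k\ne i$, choose $y,z\in K$ with $y_i=z_i=b$, $y_j=x'_j$ and $z_k=x'_k$. Since $z_j\in M_j(b)$, the value $x'_j$ lies between $x_j$ and $z_j$. Likewise $x'_k$ lies between $x_k$ and $y_k$. So $(x'_j,x'_k)$ is the coordinatewise median of the projections of $x$, $y$ and $z$.

The median of three points in the plane lies in their convex hull. Indeed, each closed quadrant at the median contains one of the points, because two subsets of size two of a three-element set intersect. No line can therefore strictly separate the median from them. Thus $(x'_j,x'_k)\in K_{\{j,k\}}$, and $x'\in K$.

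If $M_j\ne\emptyset$ and $x_j<\min M_j$, then $x'_j\le\min M_j$, because $M_j\subseteq M_j(b)$. The other side is symmetric. So every point of the segment from $x$ to $x'$, except possibly $x'$, satisfies the conditioning. The same argument applies with $a$ in place of $b$, which proves the claim.

If $F$ is empty, $x_i$ is therefore conditionally uniform on $[a,b]$. Otherwise Brunn's theorem shows that its rescaled density has a concave $|F|$th root on $(0,1)$. By (5), its divergence from uniform is at most $\psi(|F|)$. Convexity of the divergence removes the extra conditioning. ■

By the chain rule and Lemma 5,

$$\mathbb E_\sigma\mathrm{KL}(\pi\|q_\sigma)\le\sum_i\mathbb E_\pi\mathbb E_\sigma\,\psi(|F_i(x;S_i)|).$$

Fix $x$ and $i$, and generate $\sigma$ from uniform times. Given $\tau_i=\tau$, each other index belongs to $S_i$ independently with probability $\tau$.

Scan the upper list at $x$ until a member of $S_i$ appears or the list ends. Then do the same with the lower list, reusing any answers already known. By (2), every member of $F$ is encountered during these scans. So $|F|$ is stochastically at most the number of failures before the second success in Bernoulli$(\tau)$ trials. Hence

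$$\Pr(|F|\ge k)\le\int_0^1\Big((1-\tau)^{k+1}+(k+1)\tau(1-\tau)^k\Big)d\tau=\frac2{k+2}.$$

Since $\psi$ is increasing,

$$\mathbb E\,\psi(|F|)\le\sum_{k\ge0}\frac{2\psi(k)}{(k+2)(k+3)}=\sum_{m\ge1}\frac{2\log m}{(m+1)(m+2)}-\frac12=0.7035\ldots$$

Summing over $i$ proves the theorem. ■

## D Proof of Theorem 5

The program describes flows that grow along the arcs of an expander. Growth keeps the volume small. Expansion ensures that, in any order, many variables can still take a large value when they are drawn.

**The graph.** Let $D=2^{13}$. By Friedman's theorem [9], for all large $N$ there is a $D$-regular graph $\Gamma$ on $N$ vertices whose nontrivial eigenvalues have absolute value at most $2\sqrt{D-1}+1\le D/40$. Let $e(X)$ count the ordered adjacent pairs in a vertex set $X$. The expander mixing lemma gives

$$e(X)\le D|X|/20\qquad\text{whenever }|X|\le N/40.\tag{6}$$

Given a set of *deleted* vertices, repeatedly remove any vertex with fewer than $D/2$ remaining neighbours. Call the surviving set $A$ the *core*. Deleting more vertices can only shrink it.

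**Lemma 6** *(a) If at most $N/80$ vertices are deleted, the core is nonempty. (b) Each $v\in A$ reaches more than $N/40$ vertices by paths in $A$ of length at most $R=\lceil\log_{10}N\rceil$.*

**Proof:** (a) If nothing is deleted, nothing is removed. Suppose $s\ge1$ vertices are deleted and at least $s$ more are removed. The deleted vertices and the first $s$ removed ones form a set $X$ of size $2s\le N/40$ that spans at least $sD/2$ edges. Then $e(X)\ge D|X|/2$, contradicting (6). So fewer than $2s$ vertices are lost in total.

(b) Let $X_r$ be the ball of radius $r$ about $v$ in $A$. Then $e(X_{r+1})\ge D|X_r|/2$. If $|X_R|\le N/40$, then (6) gives $|X_{r+1}|\ge10|X_r|$ for all $r<R$. This forces $|X_R|\ge N$, a contradiction. ■

**The program.** Replace each vertex $v$ of $\Gamma$ by three directed pieces:

- a complete binary in-tree, with $D-1$ nodes and $D$ incoming leaf arcs;
- a complete binary out-tree, with $D-1$ nodes and $D$ outgoing leaf arcs;
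- a *central arc* from the root of the in-tree to the root of the out-tree.

For every ordered adjacent pair $(u,v)$, identify one leaf arc of the out-tree of $u$ with one leaf arc of the in-tree of $v$, using each leaf arc once. The network has $m=2(D-1)N$ nodes and $n=3(D-1)N$ arcs. Each node meets three arcs.

The *route* from $u$ to $v$ is the resulting path from the central arc of $u$ to that of $v$, including both. It passes through 26 nodes. Each arc is *owned* by the vertex in whose pieces it lies, with shared leaf arcs assigned to the out-tree side. The owner is an endpoint of every route through that arc.

Let $g=2^{1/26}$. Introduce a variable $z_f\ge0$ for each arc $f$, and at each node $p$ observe

$$g\sum_{f\text{ into }p}z_f-\sum_{f\text{ out of }p}z_f\le1.\tag{7}$$

Summing (7) over all nodes gives $(g-1)\sum_fz_f\le m$. We may therefore take every prior to be uniform on $[0,m/(g-1)]$. The resulting polytope $K$ has nonempty interior and contains $0$. Since $m\le n$,

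$$|K|\le\frac{(m/(g-1))^n}{n!}\le\Big(\frac e{g-1}\Big)^n.\tag{8}$$

**The widths at 0.** Fix any order $\sigma$. Every width at $0$ is at least $1/g\ge1/2$, because a single variable can be raised to $1/g$.

Process the arcs in the order $\sigma$, starting with no deleted vertices. Call the current arc *costly* if it lies on a route between two vertices of the current core. After a costly arc, delete its owner and update the core. After any other arc, do nothing. This maintains the invariant that no route between core vertices contains a processed arc.

At the end every arc has been processed, so the core is empty. By Lemma 6(a), more than $N/80$ arcs were costly.

Consider a costly arc $f$ just before it is processed, lying on a route from $u$ to $v$ in the core. For each of the vertices $v'$ given by Lemma 6(b), form a walk that starts with $f$, follows this route to $v$, and then follows at most $R$ routes within the core to the central arc of $v'$. By the invariant, the walk uses no processed arc.

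Load the last arc of the walk with $1/g$, the previous arc with $1/g^2$, and so on, adding the loads if an arc repeats. This load contributes 1 to the left side of (7) at the head of the central arc of $v'$. All its other contributions are nonpositive. The walk passes through at most $26(R+1)$ nodes, so the load on $f$ is at least $2^{-(R+1)}/g$.

Different vertices $v'$ give different terminal nodes. The sum of all these loads is therefore a point of $K$ that vanishes on every processed arc. Since $2^R\le2N^{1/3}$,

$$w_f(0;S_f)\ge\frac N{40}\cdot2^{-(R+2)}\ge\frac{N^{2/3}}{320}.$$

Combining these bounds with (8), for large $N$ and every $\sigma$ we obtain

$$\frac{\alpha_\sigma(0)}{|K|}\ge\Big(\frac{g-1}{2e}\Big)^n\Big(\frac{N^{2/3}}{320}\Big)^{N/80}.$$

Since $n$ is a fixed multiple of $N$, the right side is at least $n^{cn}$ for some $c>0$ and all large $N$. The same point $0$ works for every order, so the observation at the start of Section 4 extends the bound to mixtures. ■
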